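\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\tZ}{\widetilde{Z}}

\title[Derived Products of Random Matrices]{Derived Products of Random Matrices: A Short Proof of the Limit Theorems in the Integrable Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $(A_n,B_n)$ be i.i.d.\ pairs of real matrices, where $A_n$ is invertible and has a strongly irreducible and contracting law. Let $S_n=A_n\cdots A_1$, and let $T_n$ be the derivative of this product in the direction $(B_n)$. The limit theorems of F.~Wang describe $T_n$ through the mean of a random variable $\xi$. We give a short proof that, whenever $\xi$ is integrable, $T_n=n\,\E[\xi]\,S_n+o(n\|S_n\|)$ almost surely. Wang's limits and alignment results follow, with no further moment condition. We also show that integrability cannot be left out of the statement: for certain bounded matrices satisfying all of Wang's hypotheses, $\E[\xi]$ is undefined and two of the three ratios in question have non-degenerate limit laws.
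\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\subsection{Background}
Let $\{(A_n,B_n)\}_{n\in\mathbb{Z}}$ be independent pairs of real $d\times d$ matrices with common law $\mu$, each $A_n$ being invertible. Starting from $S_0=I$ and $T_0=0$, put
\begin{equation}\label{eq:rec}
S_n=A_nS_{n-1},\qquad T_n=B_nS_{n-1}+A_nT_{n-1}.
\end{equation}
Thus $T_n$ is the derivative of $(A_n+\epsilon B_n)\cdots(A_1+\epsilon B_1)$ at $\epsilon=0$. Wang \cite{Wang} calls it the \emph{first derived product}.

Furstenberg and Kesten \cite{FKesten} showed that if $\E[\log^+\|A_1\|]<\infty$, then $\frac1n\log\|S_n\|$ tends almost surely to a constant $\gamma$, the top Lyapunov exponent. Since $T_n$ is the off-diagonal block of a block triangular product with both diagonal blocks equal to $S_n$, the work of Furstenberg and Kifer \cite{FKifer} and of Hennion \cite{Hennion} bounds its exponential growth rate by $\gamma$, under logarithmic moment conditions. Ruelle \cite{Ruelle} proved that $\gamma$ depends analytically on the matrices when they strictly preserve suitable cones, and computed its derivative. Wang \cite{Wang} replaced the cones by strong irreducibility and contraction, and studied, for deterministic $x\ne0$, the limits
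\begin{align}
&\lim_{n\to\infty}\frac1n\frac{\|T_n\|}{\|S_n\|},\label{lim:norm}\\
&\lim_{n\to\infty}\frac1n\frac{\|T_nx\|}{\|S_nx\|},\label{lim:phi}\\
&\lim_{n\to\infty}\frac1n\frac{\langle S_nx,T_nx\rangle}{\|S_nx\|^2}.\label{lim:psi}
\end{align}

\subsection{Main Results}
Suppose that $\mu$ is strongly irreducible and contracting. The matrices up to time $n$ then determine a unit vector $z_n$, and those after time $n$ determine a unit vector $\tz_n$ (see Section~\ref{sec:z}). As in \cite[(19)]{Wang}, let
\begin{equation}\label{eq:xi}
\xi=\frac{\langle\tz_1,B_1z_0\rangle}{\langle\tz_1,A_1z_0\rangle}.
\end{equation}
The main theorem of \cite{Wang} asserts that, almost surely, \eqref{lim:norm} and \eqref{lim:phi} equal $|\E[\xi]|$ and \eqref{lim:psi} equals $\E[\xi]$. When $\E[\xi]\ne0$, it also asserts that $T_nx$ aligns with $S_nx$, up to the sign of $\E[\xi]$, and that the limit points of $T_n^*/\|T_n^*\|$ have rank one.

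Assuming only strong irreducibility, contraction and $\E|\xi|<\infty$, we prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{\|T_n-n\,\E[\xi]\,S_n\|}{n\|S_n\|}=0\quad\text{a.s.}
\end{equation}
All the assertions above follow from \eqref{eq:main} in a few lines (Corollaries~\ref{cor:limits} and~\ref{cor:align}).

Our hypotheses differ from those printed in \cite{Wang}, which need a correction. There the moment conditions are
\begin{enumerate}
\item[(FE2)] $\E[\|B_1A_1^{-1}\|]<\infty$;
\item[(FE4)] $\E[\|A_1\|^\tau+\|A_1^{-1}\|^\tau]<\infty$ for some $\tau>0$.
\end{enumerate}
The integrability of $\xi$, which is used both in the statement and in the proof, is claimed as a consequence in \cite[Lemma 5.1]{Wang}. That claim is false, and so is the theorem if (FE2) and (FE4) are its only moment conditions. In Proposition~\ref{prop:cauchy} all the printed hypotheses hold, but $\xi$ is a Cauchy variable and the sequences in \eqref{lim:phi} and \eqref{lim:psi} converge to no constant. We therefore assume $\E|\xi|<\infty$ and drop both (FE2) and (FE4). The result covers every case of Wang's theorem in which the asserted limit $\E[\xi]$ is a real number.

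\subsection{Key Ideas}
We know of no earlier argument for these limits besides the one in \cite[Sections 3--10]{Wang}. It begins with \eqref{lim:phi} for $x=z_0$ and proves alignment through estimates on exterior powers. It then repeats this for the transposed products, uses the gap between the first two Lyapunov exponents to bound $\|T_n\|$, and approximates a deterministic $x$ by the stationary direction. The sign in \eqref{lim:psi} and the case $\E[\xi]=0$ each need a further argument.

We keep one ingredient, the identity in Lemma~\ref{lm:sum}. It appears in the proof of \cite[Proposition 5.2]{Wang} and is modelled on Ruelle's formula. Together with the ergodic theorem, it shows that a single coefficient of the error matrix
\[
R_n=\frac{T_n-n\,\E[\xi]\,S_n}{n\|S_n\|}
\]
tends to zero, namely $\langle\tz_n,R_nz_0\rangle$. Our observation is that this is already enough. The vector $z_0$ depends on the times before $1$, the matrix $R_n$ on the times $1,\dots,n$, and the vector $\tz_n$ on the times after $n$. So $R_n$ is being tested against two vectors independent of it, and such a test detects a large matrix with probability bounded below. Lemma~\ref{lm:test} makes this precise and replaces all the steps listed above.

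The two devices in the proof of that lemma are classical. One is the first passage decomposition behind the L\'evy and Ottaviani inequalities and the Feller--Chung lemma (see \cite{CT}). The other, that a subspace of full stationary measure is the whole space, has been a standard use of irreducibility since Furstenberg \cite{Furstenberg}. The proof of \eqref{eq:main} quotes only Birkhoff's theorem and Theorem~\ref{thm:BL}, and the latter is needed even to define $\xi$.

\subsection{Outline}
Section~\ref{sec:z} recalls the random directions. Section~\ref{sec:T} proves \eqref{eq:main}, and Section~\ref{sec:cor} deduces the three limits and the alignment. Section~\ref{sec:exmp}, which the proof does not use, gives a class of laws with integrable $\xi$ and then the counterexample.

\subsection{Notations and Basic Definitions}
We work on the space of two-sided sequences of pairs, with $\PP=\mu^{\otimes\mathbb{Z}}$. The shift $\sigma$ preserves $\PP$ and is ergodic. The matrices $A_n$ and $B_n$ may depend on each other in any way. Independence of the pairs is the setting of \cite[Section 2 and (20)]{Wang}.

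We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $M^*$ for the transpose of $M$. A law on $GL(d,\R)$ is \emph{strongly irreducible} if no finite union of proper non-zero subspaces is invariant under its support. It is \emph{contracting} if the closed semigroup generated by its support contains matrices $M_k$ such that $M_k/\|M_k\|$ tends to a matrix of rank one. Both properties pass to the law of the transpose. Applied to $\mu$, these terms refer to the law of $A_1$.

A random unit vector is \emph{non-degenerate} if no proper linear subspace contains it almost surely. For $x\neq0$ we put
\[
\varphi_n(x)=\frac{\|T_nx\|}{\|S_nx\|},\qquad
\psi_n(x)=\frac{\langle S_nx,T_nx\rangle}{\|S_nx\|^2}.
\]

\section{The Random Directions $Z_n$ and $\tZ_n$}
\label{sec:z}

This section collects standard facts about the matrices $A_n$ alone. They come from the following theorem.

\begin{thm}[{\cite[Theorem III.3.1]{BL}}]\label{thm:BL}
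Let $Y_1,Y_2,\dots$ be i.i.d.\ elements of $GL(d,\R)$ with a strongly irreducible and contracting law. There is a random line $L$, a measurable function of this sequence, such that
\begin{enumerate}[label=(\alph*)]
\item almost surely, every limit point of $Y_1\cdots Y_k/\|Y_1\cdots Y_k\|$ has range $L$;
\item $\PP(x\perp L)=0$ for every $x\ne0$.
\end{enumerate}
The law of $L$ is the unique probability measure on the projective space that is stationary for the law of $Y_1$.
\end{thm}

Let $\mu$ be strongly irreducible and contracting. Denote by $Z_n$ the line attached to the sequence $A_n,A_{n-1},\dots$, and by $\tZ_n$ the line attached to $A_{n+1}^*,A_{n+2}^*,\dots$. These are $Z(\sigma^n\omega)$ and $\tZ(\sigma^n\omega)$ in \cite{Wang}. Let $z_n\in Z_n$ and $\tz_n\in\tZ_n$ be the unit vectors whose first non-zero coordinate is positive. Then $z_n=z_0\circ\sigma^n$ and $\tz_n=\tz_0\circ\sigma^n$, and both are non-degenerate by Theorem~\ref{thm:BL}(b).

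\begin{lemma}\label{lm:z}
If $\mu$ is strongly irreducible and contracting, then almost surely
\begin{enumerate}[label=(\alph*)]
\item $A_nZ_{n-1}=Z_n$ and $A_n^*\tZ_n=\tZ_{n-1}$ for all $n$;
\item $\langle\tz_n,z_n\rangle\ne0$ for all $n$;
\item $\|S_nx\|/\|S_n\|\to|\langle\tz_0,x\rangle|$ for all $x\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $M$ is a limit point of the normalised products $Y_2\cdots Y_k$, then $Y_1M/\|Y_1M\|$ is a limit point of the normalised products $Y_1\cdots Y_k$. Comparing ranges gives (a). Part (b) follows from Theorem~\ref{thm:BL}(b), because $z_n$ and $\tz_n$ are independent. For (c), let $M$ be a limit point of the bounded sequence $S_n/\|S_n\|$. It has norm one and $M^*$ has range $\tZ_0$, so there is a unit vector $u$ with $Mx=\langle\tz_0,x\rangle u$ for all $x$. Hence $\|Mx\|=|\langle\tz_0,x\rangle|$, whichever limit point is taken.
\end{proof}

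By (a) and (b), the variables
\[
\xi_n=\frac{\langle\tz_n,B_nz_{n-1}\rangle}{\langle\tz_n,A_nz_{n-1}\rangle}=\xi\circ\sigma^{n-1}
\]
are defined almost surely. Let $\nu$ and $\nu^*$ be the laws of $Z_0$ and $\tZ_1$, that is, the stationary measures for $A_1$ and $A_1^*$. As $Z_0$, $(A_1,B_1)$ and $\tZ_1$ are independent, Wang's integral formula
\[
\E[\xi]=\iiint\frac{\langle y,Bx\rangle}{\langle y,Ax\rangle}\,d\mu(A,B)\,d\nu([x])\,d\nu^*([y])
\]
holds whenever $\E|\xi|<\infty$. This condition says exactly that the integral converges absolutely.

\section{Asymptotic Behaviour of $T_n$}
\label{sec:T}

In this section we prove \eqref{eq:main}. The first lemma computes one coefficient of $T_n$.

\begin{lemma}\label{lm:sum}
If $\mu$ is strongly irreducible and contracting, then almost surely, for all $n\ge1$,
\[
\langle\tz_n,T_nz_0\rangle=(\xi_1+\dots+\xi_n)\,\langle\tz_n,S_nz_0\rangle.
\]
\end{lemma}

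\begin{proof}
The ratio $r_n=\langle\tz_n,T_nz_0\rangle/\langle\tz_n,S_nz_0\rangle$ is defined by Lemma~\ref{lm:z}(a) and (b), and $r_0=0$. By \eqref{eq:rec},
\[
r_n=\frac{\langle\tz_n,B_nS_{n-1}z_0\rangle}{\langle\tz_n,A_nS_{n-1}z_0\rangle}
+\frac{\langle A_n^*\tz_n,T_{n-1}z_0\rangle}{\langle A_n^*\tz_n,S_{n-1}z_0\rangle}
=\xi_n+r_{n-1},
\]
since $S_{n-1}z_0$ and $A_n^*\tz_n$ are non-zero multiples of $z_{n-1}$ and $\tz_{n-1}$ respectively.
\end{proof}

The second lemma passes from one coefficient to the whole matrix. It concerns an arbitrary sequence of random matrices.

\begin{lemma}\label{lm:test}
Let $R_1,R_2,\dots$ be random $d\times d$ matrices and let $z,y_1,y_2,\dots$ be non-degenerate random unit vectors. Suppose that
\begin{enumerate}[label=(\roman*)]
\item the $y_n$ have the same law, and each $y_n$ is independent of $(z,R_1,\dots,R_n)$;
\item $z$ is independent of the sequence $(R_n)_{n\ge1}$.
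\end{enumerate}
If $\langle y_n,R_nz\rangle\to0$ almost surely, then $R_n\to0$ almost surely.
\end{lemma}

\begin{proof}
The function $u\mapsto\E|\langle y_1,u\rangle|$ is continuous and positive on the unit sphere. Let $2c>0$ be its minimum. Since $|\langle y_1,u\rangle|\le1$, we have $2c\le c+\PP(|\langle y_1,u\rangle|>c)$. Thus
\begin{equation}\label{eq:c}
\PP\big(|\langle y_n,v\rangle|>c\|v\|\big)\ge c\qquad\text{for all }n\ge1\text{ and }v\ne0.
\end{equation}

Put $v_n=R_nz$. Fix $\epsilon>0$ and $N\ge1$, and let $\tau=\inf\{n\ge N:\|v_n\|>\epsilon\}$. The event $\{\tau=n\}$ and the vector $v_n$ are determined by $(z,R_1,\dots,R_n)$. Hence (i) and \eqref{eq:c} give
\begin{align*}
\PP\Big(\sup_{n\ge N}|\langle y_n,v_n\rangle|>c\epsilon\Big)
&\ge\sum_{n\ge N}\PP\big(\tau=n,\ |\langle y_n,v_n\rangle|>c\|v_n\|\big)\\
&\ge c\sum_{n\ge N}\PP(\tau=n)
=c\,\PP\Big(\sup_{n\ge N}\|v_n\|>\epsilon\Big).
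\end{align*}
The left-hand side tends to $0$ as $N\to\infty$. As $\epsilon$ is arbitrary, $R_nz\to0$ almost surely.

Now let $V=\{x\in\R^d:R_nx\to0\}$. This is a linear subspace determined by $(R_n)_{n\ge1}$, and we have shown that $\PP(z\in V)=1$. By (ii) and Fubini's theorem, for almost every value of $(R_n)_{n\ge1}$ the law of $z$ gives mass one to $V$. Since $z$ is non-degenerate, $V=\R^d$ almost surely. In finite dimension this means $R_n\to0$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\mu$ be strongly irreducible and contracting, with $\E|\xi|<\infty$. Put $\lambda=\E[\xi]$. Then
\[
R_n:=\frac{T_n-n\lambda S_n}{n\|S_n\|}\longrightarrow0\quad\text{a.s.}
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lm:sum}, the bound $|\langle\tz_n,S_nz_0\rangle|\le\|S_n\|$ and Birkhoff's ergodic theorem,
\[
|\langle\tz_n,R_nz_0\rangle|\le\Big|\frac{\xi_1+\dots+\xi_n}{n}-\lambda\Big|\longrightarrow0\quad\text{a.s.}
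\]
Moreover $z_0$, $(R_1,\dots,R_n)$ and $\tz_n$ are functions of the pairs $(A_k,B_k)$ with $k\le0$, with $1\le k\le n$ and with $k>n$ respectively. So Lemma~\ref{lm:test} applies with $z=z_0$ and $y_n=\tz_n$.
\end{proof}

\section{Asymptotic Behaviour of $\varphi_n$, $\psi_n$ and the Angles}
\label{sec:cor}

We now read off the limit theorems. Both corollaries hold on one event of probability one, simultaneously for all $x\notin\tZ_0^\perp$. A given deterministic $x\ne0$ satisfies this condition almost surely by Theorem~\ref{thm:BL}(b), and so does $x=z_0$ by Lemma~\ref{lm:z}(b).

The first corollary gives the conclusions of Proposition 5.2, Theorem 8.4, Corollary 8.6(c), Theorem 9.1 and Section 10 of \cite{Wang}.

\begin{cor}\label{cor:limits}
Let $\mu$ be strongly irreducible and contracting, with $\E|\xi|<\infty$. Almost surely, for all $x\notin\tZ_0^\perp$,
\[
\frac{\|T_n\|}{n\|S_n\|}\to|\E[\xi]|,\qquad
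\frac{\varphi_n(x)}{n}\to|\E[\xi]|,\qquad
\frac{\psi_n(x)}{n}\to\E[\xi].
\]
\end{cor}

\begin{proof}
By Lemma~\ref{lm:z}(c), the sequence $\|S_n\|/\|S_nx\|$ is bounded. So Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:two}
\frac{T_n}{n\|S_n\|}=\lambda\frac{S_n}{\|S_n\|}+o(1),\qquad
\frac{T_nx}{n\|S_nx\|}=\lambda\frac{S_nx}{\|S_nx\|}+o(1).
\end{equation}
Taking norms yields the first two limits. Taking the inner product of the second relation with $S_nx/\|S_nx\|$ yields the third.
\end{proof}

The second gives the conclusions of Corollaries 8.5 and 9.2 of \cite{Wang}, and the rest of Corollary 8.6.

\begin{cor}\label{cor:align}
Let $\mu$ be strongly irreducible and contracting, with $\E|\xi|<\infty$ and $\E[\xi]\ne0$. Let $\chi$ be the sign of $\E[\xi]$. Almost surely, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $x\notin\tZ_0^\perp$, we have $T_nx\ne0$ for large $n$, and
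\[
\frac{T_n}{\|T_n\|}-\chi\frac{S_n}{\|S_n\|}\to0,\qquad
\frac{T_nx}{\|T_nx\|}-\chi\frac{S_nx}{\|S_nx\|}\to0.
\]
\item Every limit point of $T_n^*/\|T_n^*\|$ has rank one and range $\tZ_0$. For all $x\in\R^d$, we have $\|T_nx\|/\|T_n\|\to|\langle\tz_0,x\rangle|$.
\item If also $\E[\log^+\|A_1\|]<\infty$, then $\frac1n\log\|T_n\|\to\gamma$.
\end{enumerate}
\end{cor}

\begin{proof}
In each relation of \eqref{eq:two}, the norm of the left-hand side tends to $|\lambda|>0$. Dividing by this norm gives (a). By (a), the statements in (b) reduce to the same statements for $S_n$, which are Theorem~\ref{thm:BL}(a) and Lemma~\ref{lm:z}(c). Finally $\log\|T_n\|=\log\|S_n\|+\log n+O(1)$, so (c) follows from the theorem of Furstenberg and Kesten recalled in Section~\ref{sec:intro}.
\end{proof}

\section{Examples}
\label{sec:exmp}

This section compares the condition $\E|\xi|<\infty$ with (FE2) and (FE4). Since $A_1z_0$ is a multiple of $z_1$,
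\begin{equation}\label{eq:xi2}
\xi=\frac{\langle\tz_1,B_1A_1^{-1}z_1\rangle}{\langle\tz_1,z_1\rangle}.
\end{equation}
So (FE2) implies $\E|\xi|<\infty$ if $|\langle\tz_1,z_1\rangle|$ is bounded below by a positive constant. Such a bound is claimed in \cite[Lemma 4.3(g)]{Wang}, but the proof there treats as constants two indices that depend on $\omega$. The bound holds in Example~\ref{ex:pos} and fails in Example~\ref{ex:rot}. For the distribution of angles between Oseledets spaces in general, see Bochi and Lessa \cite{BochiLessa}.

\begin{exmp}\label{ex:pos}
Let $\mu$ be strongly irreducible and contracting, and let all entries of $A_1$ lie in a fixed interval $[a,b]$ with $a>0$. Then $z_n$ and $\tz_n$ have non-negative coordinates. As $z_1$ is a multiple of $A_1z_0$, the ratio of any two of its coordinates is at least $a/b$, so each coordinate is at least $a/(b\sqrt d)$. The coordinates of $\tz_1$ sum to at least $1$, whence $\langle\tz_1,z_1\rangle\ge a/(b\sqrt d)$. Here (FE2) is enough for Theorem~\ref{thm:main} to apply.
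\end{exmp}

\begin{exmp}\label{ex:rot}
Identify $\R^2$ with $\mathbb{C}$. Let the $\theta_n$ be independent and uniform on $[0,2\pi)$, and define real linear maps by
\[
A_n\zeta=e^{i\theta_n}(2\zeta+\bar\zeta),\qquad B_n\zeta=iA_n\zeta.
\]
Thus $A_n$ is $\operatorname{diag}(3,1)$ followed by a uniform rotation, and $B_n$ is its derivative with respect to the angle. The support of the law of $A_1$ moves any line to any other line and contains $\operatorname{diag}(3,1)$, so $\mu$ is strongly irreducible and contracting. Conditions (FE2) and (FE4) hold because $\|A_1\|=3$ and $\|A_1^{-1}\|=\|B_1A_1^{-1}\|=1$.
\end{exmp}

To analyse this example we average a holomorphic function over the rotation angle, a device used by Herman \cite{Herman} and by Avila and Bochi \cite{AB}. Cauchy laws arise in a similar way in spectral theory; see Aizenman and Warzel \cite{AW}.

\begin{prop}\label{prop:cauchy}
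In Example~\ref{ex:rot}, $\xi$ has the standard Cauchy law. For every deterministic $x\ne0$, the sequences $\psi_n(x)/n$ and $\varphi_n(x)/n$ converge in law to $\xi$ and $|\xi|$ respectively. In particular, neither converges in probability to a constant, finite or infinite.
\end{prop}

\begin{proof}
The line $Z_1=A_1Z_0$ is uniformly distributed and independent of $\tZ_1$. By \eqref{eq:xi2}, $\xi$ is the tangent of the angle from $Z_1$ to $\tZ_1$. It is therefore a standard Cauchy variable.

Fix $x\neq0$ and define complex numbers by
\[
\zeta_n=S_nx,\qquad u_n=\bar\zeta_n/\zeta_n,\qquad \eta_n=(T_nx)/\zeta_n.
\]
Then $\varphi_n=|\eta_n|$ and $\eta_n=\psi_n+iw_n$ with $w_n$ real. We have $\eta_1=i$, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:eta}
\eta_{n+1}=i+\frac{2\eta_n+\bar\eta_nu_n}{2+u_n}=i+\psi_n+iw_nh(u_n),
\qquad h(u)=\frac{2-u}{2+u}.
\end{equation}
By induction, $\eta_n$ is a bounded function of $\theta_1,\dots,\theta_{n-1}$. On the other hand, $u_n$ is $e^{-2i\theta_n}$ times a function of $\theta_1,\dots,\theta_{n-1}$ of modulus one. So for $n\ge1$ the variable $u_n$ is uniform on the unit circle and independent of $\eta_n$.

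Let $s\ge0$. The function $h$ is holomorphic for $|u|<2$, with $h(0)=1$. By \eqref{eq:eta} and the mean value property, $\E[e^{is\eta_{n+1}}\mid\eta_n]=e^{-s}e^{is\eta_n}$. Hence $\E[e^{is\eta_n}]=e^{-ns}$, and replacing $s$ by $s/n$ gives
\begin{equation}\label{eq:char}
\E[e^{is\eta_n/n}]=e^{-s}.
\end{equation}

It remains to discard $w_n$. The imaginary part of \eqref{eq:eta} reads
\[
w_{n+1}=1+\rho_nw_n,\qquad \rho_n=\operatorname{Re}h(u_n)=\frac{3}{|2+u_n|^2},
\]
so $w_n>0$ for $n\ge1$. The variable $\rho_n$ is non-constant and has mean $h(0)=1$, so $q:=\E\sqrt{\rho_n}<1$. By independence, $\E\sqrt{w_{n+1}}\le1+q\,\E\sqrt{w_n}$. Thus $\E\sqrt{w_n}\le1/(1-q)$ for all $n\geq1$, and $w_n/n\to0$ in probability.

Since $|e^{is\psi_n/n}-e^{is\eta_n/n}|=1-e^{-sw_n/n}$, bounded convergence and \eqref{eq:char} give $\E[e^{is\psi_n/n}]\to e^{-s}$. By conjugation the limit is $e^{-|s|}$ for every real $s$, which is the characteristic function of the standard Cauchy law. This proves the claim for $\psi_n$. The claim for $\varphi_n$ follows from $\big|\varphi_n-|\psi_n|\big|\le w_n$.
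\end{proof}

\end{document}
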